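\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\K}{\mathcal K}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sign}{sign}

\title{Minimax estimation in generalized partially linear models\\ for arbitrary designs and nuisance classes of type 2}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the coefficient $\beta$ of a generalized partially linear model with predictor $\beta X+f(t)$, when the covariate has an unknown trend $g(t)=\E[X|t]$. The two functions range over arbitrary bounded symmetric convex classes of type 2. The design points are independent with arbitrary known laws, which includes every deterministic design. We determine the minimax rate for $\beta$, up to constants and for every sample size. It is the largest multiple of the identity that lies within Hilbert--Schmidt distance one of a convex hull of tensor products, and a bilinear estimator attains it. Under a polynomial entropy bound, the rate is the same for Gaussian, Poisson, negative binomial and gamma responses, and for binomial responses with enough trials. We derive closed formulas for non-equidistant designs and for anisotropic classes. The latter show that the complexities of the two classes do not determine the rate. We also give designs on which $\beta$ is root-$n$ estimable while all estimators of Speckman, difference or partial spline type lose a power of $n$.
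\end{abstract}

\section{Introduction}

Consider observations $(Y_i,X_i,t_i)_{i=1,\dots,n}$, where the response $Y_i$ follows an exponential family whose mean is a known function of the predictor
\begin{equation}\label{model}
\eta_i=\beta X_i+f(t_i),\qquad\text{with}\quad X_i=g(t_i)+\xi_i .
\end{equation}
This is a generalized partially linear model (GPLM). The real coefficient $\beta$ is to be estimated. The functions $f$ and $g$ are unknown, and the $\xi_i$ are centered noise variables.

Since \citet{Rice} and \citet{Speckman}, root-$n$ estimation of $\beta$ has been obtained under \emph{correlation conditions}, which restrict the trend $g$ in relation to $f$. For the GPLM, \citet{MvdG} allow both functions to lie in a Sobolev space. \citet{Gannaz13} takes $f$ in a Besov ball, with $g$ polynomial and the design equidistant. She suggests that her condition on $g$ can be weakened, and leaves non-equidistant designs open. Behind these results is a general question. Given the design, a class $F$ for $f$ and a class $G$ for $g$, how well can $\beta$ be estimated?

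Answers are known for particular classes and designs. Let $f$ and $g$ have H\"older regularities $s$ and $r$ in dimension $d$. For Gaussian responses on an equidistant design with $d=1$, \citet{WBC} prove that $s+r>1/2$ suffices for the parametric rate. For a random design with a known or smooth density, \citet{Robins08,Robins09} obtain the rate $n^{-1/2}\vee n^{-2(s+r)/(2(s+r)+d)}$ for the closely related expected conditional covariance. \citet{AL} and \citet{DMRW} treat rough unknown densities for the error variance, where a single function is involved. In another direction, \citet{Gu} and \citet{Hu} give rates in terms of the approximation and stochastic errors of black-box learners. These are sharp in the worst case over classes with given errors, rather than for a given pair of classes.

For linear functionals there is a theory covering all designs and all convex classes at once: a modulus of continuity gives the minimax risk, and affine estimators nearly attain it \citep{Donoho}. It can be applied to \eqref{model} by conditioning on $X$. But $f$ is then allowed to depend on $\xi$, and the benefit of a regular trend $g$ is lost.

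This paper gives the corresponding theory for model \eqref{model}. We define a modulus $\delta^*$ from the design and the pair $(F,G)$. We prove that it is the minimax rate whenever the two classes are of type 2, a property of Besov and Sobolev balls with indices in $[2,\infty)$. For such classes, $\delta^*=O(n^{-1/2})$ is therefore the weakest possible correlation condition. The classes need not share a basis, and the design need not have a density or any regular spacing.

Several ingredients have antecedents. Gaussian priors have been used to prove the near-optimality of quadratic and linear procedures by \citet{DN} and \citet{JN}, and type 2 appears in estimation over convex bodies in \citet{Neykov}. Our estimators include the second-order $U$-statistics of \citet{Robins08}. The use of different smoothers for $X$ and $Y$ appears in \citet{NR}. The main new step is the lower bound. It turns the failure of all bilinear estimators into two priors under which the predictors $\eta$ can be coupled. For this reason it hardly depends on the law of the response.

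Section~2 gives the assumptions, the estimator and the main theorem. Section~3 computes the rate in examples and compares the estimator with the classical ones. All proofs are in the Appendix.

\section{Assumptions and estimation scheme}

Given $(X,t)$, the $Y_i$ are independent with laws $P_{\eta_i}$ and means $\mu(\eta_i)$. The family $(P_\eta)_{\eta\in\R}$ is one of the following:
\begin{itemize}
\item Gaussian with unit variance and the identity link;
\item Poisson, negative binomial or gamma, with known shape and the logarithmic link;
\item binomial with $M$ trials and the logit link.
\end{itemize}
We take $n\ge2$. We write $|\cdot|$ for the Euclidean norm, $a\lesssim b$ for $a\le Cb$, and $a\asymp b$ when $a\lesssim b\lesssim a$.

\subsection{Assumptions}

\begin{description}
\item[(A1)] The $t_i$ are independent, with known laws $\lambda_i$ on a measurable space $\mathcal T$.
\item[(A2)] $F$ and $G$ are symmetric convex sets of measurable functions on $\mathcal T$, bounded in absolute value by a constant $L\ge1$.
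\item[(A3)] The $\xi_i$ are i.i.d.\ and independent of the design. Their law is unknown and centered, with variance $v\ge1/2$ and $\E\exp(\xi_1^2/4)\le2$. We have $|\beta|\le1$ and $g\in G$, and one of the following two forms is adopted:
\[
\text{(a)}\quad f\in F,\ \text{ where } G\subset LF;\qquad\qquad
\text{(b)}\quad f+\beta g\in F\ \text{ and } v=1 .
\]
\item[(A4)] If the response is not Gaussian, the $\eps$-entropies of $F$ and $G$ in the supremum norm are at most $C_0\eps^{-\nu}$ for $\eps\le1$, for some $0<\nu<\infty$. In the binomial case, $\nu<2M$.
\end{description}

Dirac masses in (A1) give all deterministic designs. Form (a) is the classical situation, where the trend is at least as regular as $f$. Form (b) places the restriction on $\E[\eta|t]$, in the manner of \citet{Robins08}, and requires no relation between the classes. Outside the binomial case, (A4) allows any finite $\nu$, in place of the usual $\nu<2$.

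Let $\|f\|_F=\inf\{c>0:f\in cF\}$. The \emph{type 2 constant} $T_F$ is the smallest number in $[1,\infty]$ such that
\[
\E\Big\|\sum_k\zeta_kf_k\Big\|_F^2\le T_F^2\sum_k\|f_k\|_F^2
\]
for all finite families $(f_k)$, where the $\zeta_k$ are independent standard normal variables. For a ball of $L^p$ or $\ell^q(\ell^p)$ with $2\le p,q<\infty$, Minkowski's inequality gives $T_F\le\sqrt p$ or $T_F\le\sqrt{p\vee q}$ respectively.

Fix $\alpha\in(0,1/2)$. The \emph{minimax rate} $R_n$ is the infimum of the $\rho$ for which some estimator, possibly randomized, satisfies $\P(|\hat\beta-\beta|>\rho)\le\alpha$ under every distribution allowed by (A3).

\subsection{The modulus}

Let $\mathcal H$ be the Hilbert space of random $n\times n$ matrices $A$ whose entry $A_{ij}$ is a square-integrable function of $(t_i,t_j)$. Its inner product and norm are
\[
\langle A,A'\rangle=\E\sum_{i,j}A_{ij}A'_{ij},\qquad \|A\|^2=\langle A,A\rangle .
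\]
Let $B$ be the set of vectors $u=(u_i(t_i))_{i\le n}$ with $\E|u|^2\le1$. A function $f$ is identified with the vector $(f(t_i))_{i\le n}$. For a deterministic design, $\|\cdot\|$ is the Hilbert--Schmidt norm and $B$ is the Euclidean unit ball. Define the symmetric convex set
\[
\K=\operatorname{conv}\big\{uw^T:\ (u,w)\in(G\times F)\cup(G\times B)\cup(B\times F)\big\}\subset\mathcal H
\]
and, with $I$ the identity matrix, the \emph{modulus}
\begin{equation}\label{modulus}
\delta^*=\max\{\delta\ge0:\ \dist(\delta I,\K)\le1\}.
\end{equation}
The noise $\xi$ contributes $\beta vI$ to the cross-moment of $X$ and $\eta$. The modulus measures how large a multiple of $I$ the nuisance functions can imitate. Its dual form, proved in Appendix~A, is
\begin{equation}\label{dual}
\delta^*=\min\{N(A):\ \langle A,I\rangle=1\},\qquad N(A)=\|A\|+\sup_{C\in\K}\langle A,C\rangle .
\end{equation}
Since $\|I\|=\sqrt n$ and $A=I/n$ is admissible, we have $n^{-1/2}\le\delta^*\le1+L^2$.

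\subsection{The estimator}

We first replace $Y_i$ by a nearly unbiased estimate $Z_i$ of $\eta_i$. In the Gaussian case, $Z_i=Y_i$.

In the other cases, fix an integer $J>\nu/2$, with $J\le M$ for the binomial. Each power $\mu(\eta)^l$ with $l\le J$ has an unbiased estimator. It is a multiple of $Y(Y-1)\cdots(Y-l+1)$ for the discrete families, and of $Y^l$ for the gamma family. Let $q_u$ be the Taylor polynomial of degree $J$ of the link $\mu^{-1}$ at the point $\mu(u)$. There is then a polynomial $Z(\cdot,u)$ with $\E_\eta Z(Y,u)=q_u(\mu(\eta))$. The derivatives of the link at $\mu(x)$, the derivative $\mu'(x)$ and the moments of $P_x$ are all $O(e^{C|x|})$. Taylor's formula thus gives
\begin{equation}\label{working}
|\E_\eta Z(Y,u)-\eta|\lesssim e^{C(|u|+|\eta|)}|\eta-u|^{J+1},\qquad \Var_\eta Z(Y,u)\lesssim e^{C(|u|+|\eta|)} .
\end{equation}
For $J=1$, $Z$ is the working response of Fisher scoring. Higher-order corrections of this kind go back to \citet{Bhatt}; see also \citet{WL} and \citet{BJW}.

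The estimator is computed in three steps.
\begin{enumerate}
\item Take a minimizer $A$ of \eqref{dual}. It depends only on $(\lambda_i)$, $F$ and $G$.
\item For non-Gaussian responses, split the sample in two by fair coin tosses. Set $Z_i=Z(Y_i,\tilde\beta X_i+\tilde f(t_i))$, where $(\tilde\beta,\tilde f)$ is the preliminary estimator of Lemma~\ref{pilot}, computed from the half that does not contain $i$.
\item Set $\hat\beta=X^TAZ/X^TAX$ in form (a) and $\hat\beta=X^TAZ$ in form (b). Truncate the result to $[-1,1]$, with the value $0$ if the denominator vanishes.
\end{enumerate}

\subsection{Minimaxity}

\begin{theorem}\label{main}
Suppose (A1) to (A4) hold. Then, for every $n$,
\[
\frac{c\,\delta^*}{T_FT_G}\ \le\ R_n\ \le\ C\,\delta^*,
\]
and $\hat\beta$ attains the upper bound. The constants $c,C>0$ depend only on $\alpha$, $L$, the response family and the constants of (A4). The lower bound does not require (A4).
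\end{theorem}

For classes of type 2, root-$n$ estimation is thus possible if and only if there are matrices $A_n$ with $\langle A_n,I\rangle=1$ and $N(A_n)=O(n^{-1/2})$. For instance, let the design be deterministic and let $G$ consist of polynomials of bounded degree. The normalized projection onto the orthogonal complement of these polynomials satisfies the criterion for every bounded $F$.

We now specialize to Besov balls on $[0,1]^d$. They are defined by periodic wavelet coefficients $\theta_j=(\theta_{j,k})_k$, with a sufficiently regular wavelet, and the norm $\|(2^{j(s+d/2-d/p)}\|\theta_j\|_{\ell^p})_j\|_{\ell^q}$.

\begin{corollary}\label{besov}
Let $F$ and $G$ be balls of $\mathcal B^s_{p,q}$ and $\mathcal B^r_{p',q'}$, with $s>d/p$ and $r>d/p'$. Suppose (A1) and (A3) hold, and $M>d/(2\min(s,r))$ in the binomial case. If $p,q,p',q'\in[2,\infty)$, then $R_n\asymp\delta^*$ uniformly over all designs. If the value $\infty$ is also allowed, then $\delta^*/\log n\lesssim R_n\lesssim\delta^*$.
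\end{corollary}

\paragraph{Remark.} The type constants cannot be removed from Theorem~\ref{main}. Let $n$ be a power of two, $t_i=i$, and let $F=G$ be the convex hull of the $n$ Walsh functions $h_k$ and their opposites. Then $I=n^{-1}\sum_kh_kh_k^T\in\K$, so $\delta^*\ge1$. Yet $\beta$ is root-$n$ estimable in the Gaussian model of form (a).

To see this, let primes denote orthonormal Walsh transforms, so that $\|f'\|_1,\|g'\|_1\le\sqrt n$. The estimator $\sum_k\sign(X_k')Y_k'/\|X'\|_1$ has error $O_\P(\sqrt n)/\|X'\|_1$. Moreover $\|X'\|_1\ge|\xi|^3/\|\xi'\|_4^2-\sqrt n$, which is at least of order $n$ in probability because $\E\|\xi'\|_4^4\lesssim n$. Such sparse classes call for nonlinear procedures, like that of \citet{Gannaz07}.

\section{Explicit rates and comparison of estimators}

Assumptions (A3) and (A4) remain in force in Examples 1 and 2.

\subsection{Example 1: non-equidistant designs}

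Let $t_1,\dots,t_n$ be any distinct points of $[0,1]^d$, and let $w_i$ be the distance from $t_i$ to its nearest neighbour. Let $F$ and $G$ be the restrictions to the cube of the unit balls of the Sobolev--Slobodeckij spaces $W^{s,p}(\R^d)$ and $W^{r,p}(\R^d)$.

\begin{corollary}\label{fixed}
If $2\le p<\infty$ and $s,r\in(d/p,1)$, then $R_n\asymp\delta$ uniformly over designs, where $\delta$ solves
\[
\sum_{i=1}^n\min\big\{\delta^2,\ \delta^{p/2}\,w_i^{\,d-(s+r)p/2}\big\}=1 .
\]
\end{corollary}

On a regular grid this gives $n^{-1/2}\vee n^{-(s+r)/d}$, in agreement with the condition of \citet{WBC}.

\subsection{Example 2: anisotropic classes and a random design}

Let the $t_i$ be uniform on the torus $[0,1]^d$, with Fourier basis $(e_k)_{k\in\Z^d}$. Given $2\le p<\infty$ and an even weight $\omega_F\ge1$, let $F$ be the set of continuous functions with $\|\sum_k\omega_F(k)\hat f_ke_k\|_{L^p}\le1$. Define $G$ from a weight $\omega_G$ in the same way.

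\begin{corollary}\label{torus}
Suppose $F$ and $G$ are bounded, and let $\mathcal N(\delta)=\#\{k:\omega_F(k)\omega_G(k)\le1/\delta\}$. Then
\[
R_n\asymp n^{-1/2}+\inf\{\delta>0:\ \mathcal N(\delta)\le n^2\delta^2\}.
\]
In particular, take $\omega_F(k)=\sum_j(1+k_j^2)^{s_j/2}$ and $\omega_G(k)=\sum_j(1+k_j^2)^{r_j/2}$, with $s_j,r_j>0$, and set
\[
D=\max_{0\le x\le1}\ \sum_{j=1}^d\min\Big\{\frac x{s_j},\frac{1-x}{r_j}\Big\}.
\]
If $D<2$, or if the maximizer is unique, then $R_n\asymp n^{-1/2}\vee n^{-2/(2+D)}$. Otherwise the same rate holds up to a logarithmic factor.
\end{corollary}

The anisotropic balls embed in a H\"older space when $p$ exceeds both $\nu_F=\sum_j1/s_j$ and $\nu_G=\sum_j1/r_j$ \citep{Nik}. They are then bounded and have polynomial entropy. In the isotropic case $D=d/(s+r)$, and we recover the rate of \citet{Robins08,Robins09}.

The numbers $\nu_F$ and $\nu_G$ govern how well each function can be estimated, so the isotropic formula suggests $D=\nu_F\nu_G/(\nu_F+\nu_G)$. The sum defining $D$ is at most $\min\{x\nu_F,(1-x)\nu_G\}$, so this value is an upper bound. It is attained only when $(s_j)$ and $(r_j)$ are proportional.

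For instance, take form (b) with $d=2$, $s=(\eps,1)$ and $\eps$ small. If $r=(\eps,1)$, the exponent of the rate tends to zero with $\eps$. If $r=(1,\eps)$, then $D\le1$ and the rate is $n^{-1/2}$. The two choices of $G$ differ only by an exchange of coordinates. The rate therefore depends on the relative position of the two classes, and not only on their sizes.

\subsection{Example 3: symmetric estimators are not minimax}

In the Gaussian model, the classical estimators have the form $X^TAY/X^TAX$ with a \emph{symmetric} matrix $A$ determined by the design. This covers Speckman's estimator with any linear smoother $S$, for which $A=(I-S)^T(I-S)$. It also covers difference-based estimators, generalized least squares, and least squares with any quadratic penalty on $f$, such as partial splines.

\begin{theorem}\label{sym}
Let $0<s\le1<r\le2$ and $s+r<d/2$. Let $F$ and $G$ be the unit H\"older balls of regularities $s$ and $r$ on $[0,1]^d$, and consider the Gaussian model of form (a). Set
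\[
\kappa=\frac{s(r-1)}{s(s+r)+r(s+1)}\Big(\frac12-\frac{s+r}d\Big)>0 .
\]
For all large $n$ of the form $4k^d$, there is a deterministic design with the following properties.
\begin{enumerate}
\item[(i)] $R_n\lesssim n^{-1/2}$.
\item[(ii)] For every symmetric $A\neq0$, there is a distribution in the model under which
\[
\P\Big(\Big|\frac{X^TAY}{X^TAX}-\beta\Big|\ge c\,n^{-1/2+\kappa}\Big)\ge\frac45 .
\]
\end{enumerate}
\end{theorem}

On this design, the root-$n$ estimator applies a second difference to $X$ in one direction and a first difference to $Y$ in another. In the language of wavelets, it uses a biorthogonal pair of filters, and no common filter can replace them.

\section*{Conclusion}

For nuisance classes of type 2 and any known design, the minimax rate for the linear part of a GPLM is the value of the convex problem \eqref{dual}. This gives a necessary and sufficient correlation condition, and it covers non-equidistant designs and the usual non-Gaussian responses.

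Some questions are not settled here. For H\"older balls, a factor $\log n$ separates our general bounds. For binomial responses with $\nu\ge2M$, only the lower bound is proved. If the law of a random design is unknown, the lower bound still holds and the estimator can be applied conditionally on the design, but the two bounds need not agree. Finally, the estimator uses $F$ and $G$, and we have not studied adaptation.

\begin{thebibliography}{99}\small
\bibitem[Aronow and Lopatto(2026)]{AL} Aronow PM, Lopatto P (2026) Nearly-minimax variance estimation under rough random design. arXiv:2607.13170
\bibitem[Bhattacharyya(1946)]{Bhatt} Bhattacharyya A (1946) On some analogues of the amount of information and their use in statistical estimation. Sankhy\=a 8:1--14
\bibitem[Bonhomme et~al.(2024)]{BJW} Bonhomme S, Jochmans K, Weidner M (2024) A Neyman-orthogonalization approach to the incidental parameter problem in likelihood models. arXiv:2412.10304
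\bibitem[Carbery and Wright(2001)]{CW} Carbery A, Wright J (2001) Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\R^n$. Math Res Lett 8:233--248
\bibitem[Di~Nezza et~al.(2012)]{DPV} Di Nezza E, Palatucci G, Valdinoci E (2012) Hitchhiker's guide to the fractional Sobolev spaces. Bull Sci Math 136:521--573
\bibitem[Dobriban et~al.(2026)]{DMRW} Dobriban E, Mukherjee R, Robins JM, Wang Z (2026) Improved variance estimation in homoskedastic nonparametric random-design regression via a two-scale approach. arXiv:2609.08783
\bibitem[Donoho(1994)]{Donoho} Donoho DL (1994) Statistical estimation and optimal recovery. Ann Statist 22:238--270
\bibitem[Donoho and Nussbaum(1990)]{DN} Donoho DL, Nussbaum M (1990) Minimax quadratic estimation of a quadratic functional. J Complexity 6:290--323
\bibitem[Edmunds and Triebel(1996)]{ET} Edmunds DE, Triebel H (1996) Function spaces, entropy numbers, differential operators. Cambridge University Press
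\bibitem[Gannaz(2007)]{Gannaz07} Gannaz I (2007) Robust estimation and wavelet thresholding in partially linear models. Stat Comput 17:293--310
\bibitem[Gannaz(2013)]{Gannaz13} Gannaz I (2013) Wavelet penalized likelihood estimation in generalized functional models. TEST 22:122--158. arXiv:1103.3512
\bibitem[Gu et~al.(2026)]{Gu} Gu Y, Yin Q, Cai T, Fan J (2026) Optimally taming biases in black-box models for efficient semiparametric estimation. arXiv:2606.06368
\bibitem[Hu and Simchi-Levi(2026)]{Hu} Hu H, Simchi-Levi D (2026) Sharp structure-agnostic minimax risk for partial linear models. arXiv:2609.07997
\bibitem[Juditsky and Nemirovski(2018)]{JN} Juditsky A, Nemirovski A (2018) Near-optimality of linear recovery in Gaussian observation scheme under $\|\cdot\|_2^2$-loss. Ann Statist 46:1603--1629
\bibitem[Mammen and van~de Geer(1997)]{MvdG} Mammen E, van de Geer S (1997) Penalized quasi-likelihood estimation in partial linear models. Ann Statist 25:1014--1035
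\bibitem[Newey and Robins(2018)]{NR} Newey WK, Robins JM (2018) Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138
\bibitem[Neykov(2025)]{Neykov} Neykov M (2025) Polynomial-time near-optimal estimation over certain type-2 convex bodies. Preprint
\bibitem[Nikol'skii(1975)]{Nik} Nikol'skii SM (1975) Approximation of functions of several variables and imbedding theorems. Springer
\bibitem[Rice(1986)]{Rice} Rice J (1986) Convergence rates for partially splined models. Statist Probab Lett 4:203--208
\bibitem[Robins et~al.(2008)]{Robins08} Robins J, Li L, Tchetgen E, van der Vaart A (2008) Higher order influence functions and minimax estimation of nonlinear functionals. IMS Collections 2:335--421
\bibitem[Robins et~al.(2009)]{Robins09} Robins J, Tchetgen Tchetgen E, Li L, van der Vaart A (2009) Semiparametric minimax rates. Electron J Stat 3:1305--1321
\bibitem[Speckman(1988)]{Speckman} Speckman P (1988) Kernel smoothing in partial linear models. J R Stat Soc B 50:413--436
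\bibitem[Wang et~al.(2011)]{WBC} Wang L, Brown LD, Cai TT (2011) A difference based approach to the semiparametric partial linear model. Electron J Stat 5:619--641
\bibitem[Waterman and Lindsay(1996)]{WL} Waterman RP, Lindsay BG (1996) Projected score methods for approximating conditional scores. Biometrika 83:1--13
\bibitem[Yatracos(1985)]{Yat} Yatracos YG (1985) Rates of convergence of minimum distance estimators and Kolmogorov's entropy. Ann Statist 13:768--774
\end{thebibliography}

\section*{Appendix}
\appendix

Section A proves the duality formula and bounds the moments of bilinear forms. Sections B and C prove the lower and upper bounds of Theorem~\ref{main}. Section D treats the corollaries and Theorem~\ref{sym}.

\section{Bilinear forms}

\subsection{Duality}

The set $\{C:\dist(C,\K)\le1\}$ is closed, bounded and convex in $\mathcal H$. It contains the unit ball, and its support function is $N$. Hence $\delta^*\langle A,I\rangle\le N(A)$ for all $A$. The point $\delta^*I$ lies on its boundary, so a supporting hyperplane gives $A\ne0$ with $\delta^*\langle A,I\rangle=N(A)>0$. Normalizing $A$ proves \eqref{dual}.

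\subsection{Moments}

\begin{lemma}\label{moments}
Let $A\in\mathcal H$, $|\gamma|\le1$, $m\in(1+L)F$ and $V_i=\gamma\xi_i+m(t_i)$. Then
\[
\E\big(X^TAV-\gamma v\langle A,I\rangle\big)^2\lesssim N(A)^2 .
\]
Moreover, for each fixed $C$, we have $\E\sum_j(A^TX)_j^2\,e^{C|\xi_j|}\lesssim N(A)^2$.
\end{lemma}

\begin{proof}
The mean of $X^TAV$ is $\gamma v\langle A,I\rangle+\langle A,gm^T\rangle$, and $|\langle A,gm^T\rangle|\lesssim N(A)$. Define
\[
a_i=\E\Big[\sum_{j\ne i}A_{ij}m(t_j)\,\Big|\,t_i\Big],\qquad
b_i=\E\Big[\sum_{j\ne i}A_{ji}g(t_j)\,\Big|\,t_i\Big].
\]
For every $u\in B$, we have $\E\sum_iu_i(a_i+A_{ii}m(t_i))=\langle A,um^T\rangle\lesssim N(A)$. As $m$ is bounded, this gives $\E|a|^2\lesssim N(A)^2$. In the same way, $\E|b|^2\lesssim N(A)^2$.

The pairs $(t_i,\xi_i)$ are independent. By the Efron--Stein inequality, $\Var(X^TAV)\le\sum_i\E Q_i^2$, where $Q_i$ collects the terms that involve the index $i$:
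\[
Q_i=A_{ii}X_iV_i+X_i\sum_{j\ne i}A_{ij}V_j+V_i\sum_{j\ne i}A_{ji}X_j .
\]
Given $(t_i,\xi_i)$, each of the two sums has independent terms. Their conditional second moments are at most
\begin{equation}\label{cond}
a_i^2+C\sum_{j\ne i}\E[A_{ij}^2|t_i]\qquad\text{and}\qquad b_i^2+C\sum_{j\ne i}\E[A_{ji}^2|t_i].
\end{equation}
Given $t_i$, the variables $X_i$ and $V_i$ have bounded fourth moments. Thus $\sum_i\E Q_i^2\lesssim\|A\|^2+\E|a|^2+\E|b|^2$, which proves the first claim.

For the second, write $(A^TX)_i=A_{ii}X_i+\sum_{j\ne i}A_{ji}X_j$. Then use \eqref{cond} and the bound $\E(1+\xi_i^2)e^{C|\xi_i|}\lesssim1$.
\end{proof}

\section{The lower bound}

We may assume that $T_F$ and $T_G$ are finite. Throughout this section the $\xi_i$ are standard normal, which (A3) allows.

\subsection{Two priors}

By \eqref{modulus}, there is a finite convex combination $\sum_kp_kg_km_k^T$ of generators of $\K$ such that
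\[
H=\delta^*I-\sum_kp_kg_km_k^T\qquad\text{satisfies}\qquad\|H\|\le2 .
\]
Each $g_k$ is taken from $G$ or from $B$, and each $m_k$ from $F$ or from $B$. Let $\tau\in(0,1)$ be a small constant, and put
\[
a=\tau/T_G,\qquad b=\tau/T_F,\qquad\beta_0=ab\,\delta^* .
\]
For small $\tau$ we have $\beta_0\le1$. Take standard normal variables $\zeta_k$, independent of each other and of $(t,\xi)$, and write
\[
a\sum_k\sqrt{p_k}\,\zeta_kg_k=g+\bar g,\qquad b\sum_k\sqrt{p_k}\,\zeta_km_k=m+\bar m .
\]
Here $\bar g$ and $\bar m$ collect the terms taken from $B$. Thus $g$ and $m$ are random functions on $\mathcal T$, independent of the design. By the definitions of $T_F$, $T_G$ and $B$,
\begin{equation}\label{small}
\E\|g\|_G^2,\quad\E\|m\|_F^2,\quad\E|\bar g|^2,\quad\E|\bar m|^2\ \le\ \tau^2 .
\end{equation}

For $\sigma=\pm1$, consider the prior with trend $g$, coefficient $\beta=\sigma\beta_0$ and $f=-\sigma(m+\beta_0g)$. Under this prior,
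\[
X=g+\xi,\qquad\eta=\sigma(\beta_0\xi-m).
\]
Let $\P_\sigma$ be the resulting law of $(t,X,Y)$. By \eqref{small} and Markov's inequality, the parameters satisfy (A3), in whichever form is adopted, except with prior probability $O(\tau^2)$.

\subsection{Coupling of the predictors}

Replace $\xi$ by $\xi+\bar g$. Given $(t,\zeta)$ this is a Gaussian shift, so it changes $\P_\sigma$ by at most $\E|\bar g|\le\tau$ in total variation. The covariate becomes $X^\circ=g+\bar g+\xi$, and the predictor becomes $\sigma\tilde\eta$, where
\[
\tilde\eta=\beta_0(\xi+\bar g)-m=\eta^\circ+\bar m+\beta_0\bar g,\qquad\eta^\circ=\beta_0\xi-(m+\bar m).
\]
Given $t$, the pair $(X^\circ,\eta^\circ)$ is centered Gaussian, with
\[
\Sigma:=\E[X^\circ X^{\circ T}|t]\succeq I,\qquad
\E[X^\circ\eta^{\circ T}|t]=\beta_0I-ab\sum_kp_kg_km_k^T=ab\,H .
\]
Gaussian regression gives $\eta^\circ=ab\,H^T\Sigma^{-1}X^\circ+W$, where, given $t$, the vector $W$ is centered Gaussian and independent of $X^\circ$. Moreover,
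\[
\E|H^T\Sigma^{-1}X^\circ|^2=\E\tr(H^T\Sigma^{-1}H)\le4 .
\]
Together with \eqref{small}, this shows that
\[
\tilde\eta=W+e,\qquad\E|e|^2\lesssim\tau^2,
\]
where $e$ is centered Gaussian given $t$.

Let $\mathbb Q$ be the law of $(t,X^\circ,Y)$ when $Y$ is drawn with predictor $\sigma W$. The triples $(t,X^\circ,W)$ and $(t,X^\circ,-W)$ have the same law, so $\mathbb Q$ does not depend on $\sigma$.

\subsection{Conclusion}

The event $\{|e|\le1,\ |\bar g|\le1,\ m\in F\}$ has probability $1-O(\tau^2)$. On it, $|\tilde\eta_i|$ and $|W_i|$ are at most $|\xi_i|+L+2$.

In each of our families, the Fisher information for $\eta$ is $O(e^{|\eta|})$. On this event, the squared Hellinger distance between $\bigotimes_iP_{\sigma\tilde\eta_i}$ and $\bigotimes_iP_{\sigma W_i}$ is therefore $O(\sum_ie_i^2e^{|\xi_i|})$. Since $e_i$ is Gaussian given $t$, the Cauchy--Schwarz inequality gives $\E[e_i^2e^{|\xi_i|}|t]\lesssim\E[e_i^2|t]$. The last sum thus has expectation $O(\tau^2)$.

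It follows that both $\P_+$ and $\P_-$ are within $O(\tau)$ of $\mathbb Q$ in total variation. Suppose that $R_n<\beta_0$. The sign of a suitable estimator then tests $\P_+$ against $\P_-$ with a sum of errors at most $2\alpha+O(\tau^2)$. This forces $1-2\alpha\lesssim\tau$, which is false for $\tau$ small enough. Hence $R_n\ge\beta_0=\tau^2\delta^*/(T_FT_G)$. \qed

\section{The upper bound}

\subsection{The preliminary estimator}

This step is needed only for non-Gaussian responses. In both forms of (A3), the true value $\theta_0=(\beta,f)$ belongs to $\Theta=[-1,1]\times(F+G)$. For $\theta=(\beta_\theta,f_\theta)\in\Theta$, set
\[
\eta_i(\theta)=\beta_\theta X_i+f_\theta(t_i),\qquad
\Delta_i(\theta,\theta')=|\beta_\theta-\beta_{\theta'}|+|f_\theta(t_i)-f_{\theta'}(t_i)| .
\]
Let $\mathcal I$ be one half of the random split. We use a minimum distance construction in the spirit of \citet{Yat}, applied at all scales simultaneously.

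\begin{lemma}\label{pilot}
For each $\alpha'>0$ there is an estimator $\tilde\theta=(\tilde\beta,\tilde f)\in\Theta$, depending only on $t$, $\mathcal I$ and $(X_i,Y_i)_{i\in\mathcal I}$, such that with probability at least $1-\alpha'$,
\[
\sum_{i=1}^n\Delta_i(\tilde\theta,\theta_0)^{2J+2}\le C(\alpha') .
\]
\end{lemma}

\begin{proof}
We work conditionally on $t$. For real $x,y$, we have $\E(xX_i+y)^2\gtrsim x^2+y^2$ and $\E(xX_i+y)^4\lesssim(x^2+y^2)^2$. By the Paley--Zygmund inequality, there are constants $c_1,c_2>0$ and $K\ge1$ such that
\begin{equation}\label{ball}
\P\big(i\in\mathcal I,\ |X_i|\le K,\ |xX_i+y|\ge c_1(|x|+|y|)\big)\ge2c_2 .
\end{equation}

For $l\ge0$, let $\eps=2^{-l}$, and let $\Theta_l$ be an $\eps$-net of $\Theta$ for the distance $|\beta-\beta'|+\|f-f'\|_\infty$. By (A4) we can take $\log\#\Theta_l\lesssim2^{l\nu}$. Put $H_l=C2^{l\nu}$, with $C\ge1$ so large that $3\sum_l(\#\Theta_l)^2e^{-H_l}\le\alpha'$.

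To a level $l$ and a pair $\theta,\theta'\in\Theta_l$ we attach the set
\[
S=\{i:\ c_1\Delta_i(\theta,\theta')>3K\eps\}
\]
and signs $\sigma_i$. We put $\sigma_i=\sign(\eta_i(\theta)-\eta_i(\theta'))$ if $i\in S\cap\mathcal I$, $|X_i|\le K$ and $|\eta_i(\theta)-\eta_i(\theta')|>3K\eps$. Otherwise we put $\sigma_i=0$. With probability at least $1-\alpha'$, for all levels and all pairs,
\begin{align}
\sum_i|\sigma_i|&\ge c_2\#S-H_l,\label{count}\\
\Big|\sum_i\sigma_i\big(Y_i-\mu(\eta_i(\theta_0))\big)\Big|&\le C_1\big(\sqrt{H_l\,\#S}+H_l\big).\label{bern}
\end{align}
Indeed, \eqref{ball} gives $\E\exp(-\sum_i|\sigma_i|)\le\exp(-c_2\#S)$, so \eqref{count} fails with probability at most $e^{-H_l}$. The responses with $|X_i|\le K$ are uniformly sub-exponential given $(X,\mathcal I)$. By Bernstein's inequality, \eqref{bern} fails with probability at most $2e^{-H_l}$.

Fix a dense sequence in $\Theta$. Let $\tilde\theta$ be its first element that satisfies all the inequalities \eqref{bern} in place of $\theta_0$, with $2C_1$ in place of $C_1$. Set $\tilde\theta=0$ if there is none. On the above event such an element exists, since any point close enough to $\theta_0$ will do.

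At level $l$, take $\theta$ and $\theta'$ within $\eps$ of $\tilde\theta$ and $\theta_0$ respectively. If $\sigma_i\ne0$, then $\sigma_i(\eta_i(\tilde\theta)-\eta_i(\theta_0))\ge K\eps$. Both predictors lie in a fixed compact set, so $\sigma_i(\mu(\eta_i(\tilde\theta))-\mu(\eta_i(\theta_0)))\gtrsim\eps$. Summing over $i$ and using \eqref{count} and \eqref{bern}, we get
\[
\eps\,(c_2\#S-H_l)\lesssim\sqrt{H_l\,\#S}+H_l,\qquad\text{hence}\qquad\#S\lesssim H_l\eps^{-2}\lesssim2^{l(\nu+2)} .
\]
Outside $S$ we have $\Delta_i(\tilde\theta,\theta_0)\le(3K/c_1+2)2^{-l}$. Since the $\Delta_i$ are bounded, the sum in the statement is $O(\sum_l2^{l(\nu+2)}2^{-l(2J+2)})$. This is finite because $\nu<2J$.
\end{proof}

\subsection{Behaviour of the different terms}

Let $A$ minimize \eqref{dual} and set $w=A^TX$. Below, $O_\P(\delta^*)$ denotes a term bounded by $C\delta^*$ outside an event of probability at most a small fixed fraction of $\alpha$, uniformly over the model. We have
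\[
X^TAZ=X^TA\eta+\sum_jw_j(Z_j-\eta_j).
\]

\paragraph{Control of $X^TA\eta$ and $X^TAX$.} We have $\eta=\beta\xi+m$ with $m=f+\beta g\in(1+L)F$. Lemma~\ref{moments} gives $X^TA\eta=\beta v+O_\P(\delta^*)$. In form (a) we have $g\in LF$, and the lemma also gives $X^TAX=v+O_\P(\delta^*)$.

\paragraph{Control of the remaining sum.} In the Gaussian case its second moment is $\E|w|^2\lesssim\delta^{*2}$, by Lemma~\ref{moments}.

In the other cases, by symmetry, it is enough to treat the indices $j\notin\mathcal I$. Given $t$, $X$, $\mathcal I$ and $(Y_i)_{i\in\mathcal I}$, the weights $w_j$ are fixed and these $Z_j$ are independent. Write $\Delta_j=\Delta_j(\tilde\theta,\theta_0)$. The predictors $\eta_j$ and $\eta_j(\tilde\theta)$ are $O(1+|\xi_j|)$ and differ by at most $(1+|X_j|)\Delta_j$. By \eqref{working}, $Z_j-\eta_j$ has conditional variance $O(e^{C|\xi_j|})$, and its conditional mean $r_j$ satisfies
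\[
|r_j|\lesssim e^{C|\xi_j|}\Delta_j^{J+1}.
\]
The centered part of the sum is $O_\P(\delta^*)$ by the second claim of Lemma~\ref{moments}.

The rest is at most $|w|(\sum_{j\notin\mathcal I}r_j^2)^{1/2}$. Given $t$ and $\mathcal I$, the variables $(\xi_j)_{j\notin\mathcal I}$ are independent of $\tilde\theta$. Lemma~\ref{pilot} and Markov's inequality then give $\sum_{j\notin\mathcal I}r_j^2=O_\P(1)$. Since $|w|=O_\P(\delta^*)$, this part is also $O_\P(\delta^*)$.

\subsection{Conclusion}

With probability at least $1-\alpha$, we have $|X^TAZ-\beta v|\le C\delta^*$ and, in form (a), $|X^TAX-v|\le C\delta^*$. This settles form (b). In form (a), if $C\delta^*\le1/4$, the denominator is at least $1/4$ and $|\hat\beta-\beta|\le8C\delta^*$. If $C\delta^*>1/4$, the same bound follows from the truncation. \qed

\section{Besov balls and examples}

We use the following consequence of \eqref{modulus} and convexity. If $c\le1$, the matrix $cC$ lies in the closure of $\K$, and $c\|\delta I-C\|\le1$, then $\delta^*\ge c\delta$.

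\subsection{Proof of Corollary~\ref{besov}}

The balls are bounded, and they satisfy (A4) with $\nu=d/\min(s,r)$ \citep{ET}. For finite indices their type 2 constants are finite, and Theorem~\ref{main} applies.

For infinite indices only the lower bound needs proof. Let $F_n\subset F$ and $G_n\subset G$ be the balls truncated at a level $j_n\asymp\log n$, chosen so that truncation changes each function by at most $1/n$ in the supremum norm. Each generator of $\K$ then moves by $O(1)$ in $\mathcal H$. Hence the modulus of $(F_n,G_n)$ is at least $c\delta^*$.

There remain $n^{O(1)}$ coefficients, so replacing each infinite index by $2\vee\log n$ changes the norms by bounded factors. Therefore $T_{F_n}T_{G_n}\lesssim\log n$. The inclusion $G\subset LF$, if assumed, passes to the truncated balls. We conclude by applying Theorem~\ref{main} to this submodel. \qed

\subsection{Proof of Corollary~\ref{fixed}}

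The spaces are of type 2, being quotients of subspaces of an $L^p$ space. It is thus enough to show that $\delta^*\asymp\delta$. Set
\[
u_i=w_i^{s+r-2d/p},\qquad x_i=\min\{\delta^2,(\delta/u_i)^{p/2}\},
\]
so that $\sum_ix_i=1$.

\paragraph{Upper bound.} Let $t_{i'}$ be a nearest neighbour of $t_i$, and let $d_i\in\R^n$ be the contrast with $d_i^Tf=f(t_i)-f(t_{i'})$. The closed balls $U_i$ with centre $t_i$ and radius $w_i$ have bounded overlap. Indeed, from a common point of two of them other than their centres, the centres are seen at an angle of at least $60$ degrees. In particular, each coordinate appears in a bounded number of the $d_i$.

Morrey's inequality \citep{DPV} reads, after scaling,
\[
|d_i^Tf|^p\,w_i^{d-sp}\lesssim\iint_{U_i\times U_i}\frac{|f(y)-f(z)|^p}{|y-z|^{d+sp}}\,dy\,dz .
\]
Sum over $i$, do the same for $g$, and apply the Cauchy--Schwarz inequality. This gives $\sum_iz_i^{p/2}\lesssim1$ for $z_i=|d_i^Tf|\,|d_i^Tg|/u_i$.

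Take $A=\frac12\sum_ix_id_id_i^T$, which has trace one. By bounded overlap, $\|A\|$, $|Af|$ and $|Ag|$ are $O(|x|)$, and $|x|\le\delta$. Since $x_iu_i\le\delta x_i^{1-2/p}$, H\"older's inequality gives
\[
|g^TAf|\le\delta\sum_ix_i^{1-2/p}z_i\lesssim\delta .
\]
Thus $\delta^*\le N(A)\lesssim\delta$.

\paragraph{Lower bound.} Let $S=\{i:(\delta/u_i)^{p/2}\le\delta^2\}$. Let $\varphi_i=\varphi((\cdot-t_i)/w_i)$, where $\varphi$ is smooth, $\varphi(0)=1$, and $\varphi$ vanishes outside the ball of radius $1/4$. The supports are disjoint, so at most two terms contribute to any increment of a sum $\sum_ic_i\varphi_i$. Hence
\[
\Big\|\sum_ic_i\varphi_i\Big\|_{W^{s,p}}^p\lesssim\sum_i|c_i|^pw_i^{d-sp},
\]
and likewise for $r$. For any signs $\sigma_i$, the functions
\[
f=\sum_{i\in S}\sigma_i(\delta/u_i)^{1/2}w_i^{s-d/p}\varphi_i,\qquad
g=\sum_{i\in S}\sigma_i(\delta/u_i)^{1/2}w_i^{r-d/p}\varphi_i
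\]
therefore have bounded norms. The average of $gf^T$ over the signs is $\delta I_S$, where $I_S$ is the coordinate projection onto $S$. Finally, $\|\delta I-\delta I_S\|^2=\sum_{i\notin S}x_i\le1$. Thus $\delta^*\gtrsim\delta$. \qed

\subsection{Proof of Corollary~\ref{torus}}

The type 2 constants are at most $\sqrt p$. Let $\delta_0$ be the infimum in the statement. For a finite symmetric set $S\subset\Z^d$, put $D_S=\sum_{k\in S}e_k$, and let $\Pi_S$ be the corresponding Fourier projection.

\paragraph{Upper bound.} Let $\delta=2\delta_0$ and $S=\{k:\omega_F(k)\omega_G(k)\le1/\delta\}$, so that $\#S\le n^2\delta^2$. Take
\[
A_{ii}=\frac1n,\qquad A_{ij}=-\frac{D_S(t_i-t_j)}{n(n-1)}\quad(i\ne j).
\]
Then $\|A\|^2=1/n+\#S/(n(n-1))$. By Parseval's identity, $|\langle A,gf^T\rangle|=|\int g(f-\Pi_Sf)|\le\delta$. For $u\in B$,
\[
|\langle A,uf^T\rangle|=\frac1n\Big|\sum_i\int u_i\,(f-\Pi_Sf)\Big|\le n^{-1/2},
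\]
and likewise for $gu^T$. Thus $\delta^*\lesssim n^{-1/2}+\delta_0$.

\paragraph{Lower bound.} Let $\delta=\delta_0/2$. There is a finite symmetric set $S$ with $\#S>n^2\delta^2$ on which $\omega_F\omega_G\le1/\delta$. Let $W$ be the centered stationary Gaussian process with covariance $D_S/\#S$. Define $f$ and $g$ by
\[
\hat f_k=\hat W_k/\omega_F(k),\qquad\hat g_k=\delta\,\omega_F(k)\hat W_k .
\]
The norms $\|f\|_F$ and $\|g\|_G$ are $L^p$ norms of centered stationary Gaussian processes of variance at most one. Hence $\E\|f\|_F\|g\|_G\le p$, and the average $C$ of $gf^T$ over $W$ lies in $p$ times the closure of $\K$. Its entries are $C_{ij}=\delta D_S(t_i-t_j)/\#S$. Therefore $\|\delta I-C\|^2=n(n-1)\delta^2/\#S\le1$, and $\delta^*\gtrsim\delta_0$. We also have $\delta^*\ge n^{-1/2}$.

\paragraph{Anisotropic weights.} Let $\phi(x)=\sum_j\min\{x/s_j,(1-x)/r_j\}$ and $\delta\asymp2^{-l}$. The set $\{\omega_F\lesssim2^{i},\ \omega_G\lesssim2^{l-i}\}$ is comparable to a box with $2^{l\phi(i/l)}$ points. Hence, for large $l$,
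\[
2^{lD}\lesssim\mathcal N(\delta)\lesssim\sum_{i=0}^l2^{l\phi(i/l)}\le(l+1)2^{lD}.
\]
The function $\phi$ is concave and piecewise linear. If its maximizer is unique, the sum is dominated by a geometric series, and $\mathcal N(\delta)\asymp\delta^{-D}$. The stated rates follow. \qed

\subsection{Proof of Theorem~\ref{sym}}

Let $h=1/k$, and define $\tau$, $\ell$ and $w$ by
\[
h^{s+r}\tau^{s(s+r)+r(s+1)}=n^{-1/2},\qquad\ell=h\tau^{s+1},\qquad w=h\tau^{s+r}.
\]
Since $s+r<d/2$, we have $\tau\to0$. Moreover,
\[
\ell^rw^s=n^{-1/2},\qquad\delta:=\ell^{s+r}=w^{s+1}h^{r-1}=n^{-1/2}\tau^{-s(r-1)}\asymp n^{-1/2+\kappa}.
\]
Divide the cube into $k^d$ cells of side $h$. Let $\mathbf e_1,\mathbf e_2$ be the first two coordinate vectors. In the cell with centre $x$, place the four points
\[
x,\qquad x+\ell\,\mathbf e_1,\qquad x-\ell\,\mathbf e_1,\qquad x+w\,\mathbf e_2 .
\]

\paragraph{Proof of (i).} Let $A$ be block diagonal with blocks $k^{-d}ab^T$, where
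\[
a=(1,-\tfrac12,-\tfrac12,0)^T,\qquad b=(1,0,0,-1)^T .
\]
Then $\tr A=1$, and $\|A\|$, $|Af|$ and $|A^Tg|$ are $O(n^{-1/2})$. In each cell, $|a^Tg|\lesssim\ell^r$ and $|b^Tf|\lesssim w^s$. Hence $N(A)\lesssim n^{-1/2}$, and the upper bound of Theorem~\ref{main} applies.

\paragraph{Proof of (ii).} Consider the following basis $(v_j)$ of $\R^4$ and amplitudes $a_j,b_j$:
\[
\begin{array}{c|cccc}
v_j^T&(1,1,1,1)&(0,1,0,0)&(0,0,1,0)&(0,0,0,1)\\\hline
a_j&h^s&\ell^s&\ell^s&w^s\\
b_j&h^r&\ell^r&\ell^r&wh^{r-1}
\end{array}
\]
In each cell, $a_jv_j$ is the vector of values of a function supported in that cell with bounded $s$-H\"older norm. The same holds for $b_jv_j$ with the $r$-H\"older norm.

To check this, let $\varphi$ be smooth, equal to one on the ball of radius $1/4$ and zero outside the ball of radius $1/2$. For $b_4v_4$, use the function $t\mapsto h^{r-1}\,\mathbf e_2^T(t-x)\,\varphi((t-x)/h)$. In all the other cases, use a multiple of a translate of $\varphi$ at scale $h$, $\ell$ or $w$.

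Sums of these functions over the cells, with arbitrary signs, still have bounded norms. Let $E_{jl}$ be block diagonal with all blocks equal to $v_jv_l^T$. Using the same random signs for $g$ and $f$ and averaging, we obtain
\[
b_ja_l\,|\langle A,E_{jl}\rangle|\lesssim N(A).
\]
Now $a_jb_j\ge\delta$ for every $j$, so $\max(b_ja_l,b_la_j)\ge\delta$. If $A$ is symmetric, then $\langle A,E_{jl}\rangle=\langle A,E_{lj}\rangle$, and all these inner products are $O(N(A)/\delta)$. The identity is a fixed linear combination of the $E_{jl}$. Therefore
\begin{equation}\label{trace}
|\tr A|\lesssim N(A)/\delta .
\end{equation}

Take $\beta=0$ and $\xi$ standard normal. Then
\[
\E(X^TAY)^2=(g^TAf)^2+|Af|^2+|A^Tg|^2+\|A\|^2,
\]
which is at least $cN(A)^2$ for suitable $f\in F$ and $g\in G$.

The inequality of \citet{CW} states that a nonzero polynomial $Q$ of degree at most two in Gaussian variables satisfies $\P(|Q|\le\eps(\E Q^2)^{1/2})\le C\sqrt\eps$. Hence $|X^TAY|\gtrsim N(A)$ with probability at least $9/10$. By Lemma~\ref{moments} and \eqref{trace}, $|X^TAX|\lesssim N(A)/\delta$ with probability at least $9/10$. On the intersection of these two events, the ratio is at least $c\delta$ in absolute value. \qed

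\end{document}
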